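# Latent MDPs Do Not Tolerate Sensor Noise: Matching Quasi-Polynomial Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Latent Markov Decision Process (LMDP) draws one of $M$ MDPs at the start of each episode and hides the draw. Kwon, Mannor, Caramanis and Efroni proved that for constant $M$ it can be learned from polynomially many episodes. So can a single MDP whose state is read through a noisy sensor. We show that these two guarantees cannot be combined.

Let each context have its own sensor, which reports the true state with probability at least $1-\delta$. With two contexts, $A$ actions and known sensors, finding an $\epsilon$-optimal policy takes $A^{\Omega(\log(1/\epsilon)/\log(1/\delta))}$ episodes. Thus no fixed $\delta>0$ admits a polynomial bound. For horizon $H$ and $\delta=1/2-\Theta(1/H)$, the lower bound is $\Omega(A^{H-1})$ at constant accuracy, although each context is a single-step revealing POMDP. We also give a quasi-polynomial algorithm. Its exponent matches the lower bound up to a constant factor when $M$ is fixed, $\delta\le 1/4$, and the horizon and number of states are polynomial in $1/\epsilon$.

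## 1 Introduction

An agent in Reinforcement Learning (RL) may lack information for two reasons. A persistent feature of the environment may be hidden, such as a patient's undiagnosed condition. Its measurements may also be wrong, as when a test returns a false result. The two often occur together, since the error rates of a test can depend on the condition.

Learning a general Partially Observed MDP (POMDP) takes exponentially many episodes [5], but each of these two difficulties is tractable alone. For persistent hidden features, Kwon et al. [1] learn any LMDP with $S$ states from $\tilde O((MSAH)^{O(M)}/\epsilon^2)$ episodes. They need no separation between contexts, but the state must be observed exactly. For measurement errors, polynomially many episodes suffice whenever the emission matrix is well conditioned, or *revealing* [3, 4].

The authors of [1] suggest that their approach may extend to other partially observed problems. We examine a very small extension:

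> *Are LMDPs with $M=O(1)$ still polynomially learnable if each reading of the state is correct with probability 0.99?*

They are not, and we determine the rate that replaces the polynomial one.

### 1.1 Technical Challenges

**Challenge 1: Existing Locks Are Visible.** The usual POMDP lower bound hides a combination lock by giving its good and bad states the same emissions [3, 5]. An accurate sensor forbids this. The LMDP lower bound spends one context per letter of the combination [2], and we have only two contexts.

**Challenge 2: Windows Amplify Their Own Error.** A revealing POMDP is close to an MDP whose state is a window of the last $\ell$ steps, with error exponentially small in $\ell$ [8]. One could apply the off-policy evaluation (OPE) argument of [1] to a mixture of these MDPs. It would multiply the error by a power of the number of windows, which exceeds $A^\ell$. For large $A$, longer windows then make the bound worse.

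### 1.2 Overview of Our Contribution

Our lower bound (Theorem 3.1) uses the context as a one-time pad. While the agent stays inside the lock, its readings look like a run of sensor errors. When it leaves, the two contexts produce opposite readings, which cancel in the mixture. It leaves at most once, so one hidden bit conceals a lock of any length.

Our upper bound (Theorem 4.5) rests on an OPE lemma in which the factor multiplying the approximation error is independent of $A$ and $\ell$. Only the statistical error is multiplied by $A^{O(M\ell)}$.

For fixed $M\ge2$, in the range stated in Corollary 4.6, the minimax number of episodes is therefore
$$
(1/\epsilon)^{\Theta(1)}\cdot A^{\Theta\left(\log(1/\epsilon)/\log(1/\delta)\right)} .
$$
In that range, a bound polynomial in $A$ and $1/\epsilon$ holds exactly when $\delta\le\epsilon^{\Omega(1)}$.

## 2 Preliminaries

**Definition 2.1 ($\delta$-Noisy LMDP).** Fix finite sets of states $\mathcal S$, actions $\mathcal A$ and rewards $\mathcal R\subset[-1,1]$, a start state $s_0$, a horizon $H$, and $0<\delta<1/2$. A model $\theta=(w_m,T_m,R_m,O_m)_{m=1}^M$ consists of weights, transition kernels, reward kernels and sensors $O_m:\mathcal S\to\Delta(\mathcal S)$ with
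$$O_m(s\mid s)\ge1-\delta\qquad\text{for all } m,s.$$
An episode starts by drawing a context $m\sim w$. At step $t=1,\dots,H$ the agent plays $a_t$, and then
$$r_t\sim R_m(\cdot\mid s_{t-1},a_t),\qquad s_t\sim T_m(\cdot\mid s_{t-1},a_t),\qquad o_t\sim O_m(\cdot\mid s_t).$$
The agent sees only the reward $r_t$ and the *reading* $o_t$.

A context-dependent initial distribution can be modeled with one extra step. Exact sensors give the model of [1].

With $\gamma=1-2\delta$, every sensor satisfies $\|O_mx\|_1\ge\gamma\|x\|_1$, because $\|(O_m-I)x\|_1\le2\delta\|x\|_1$. Each context is therefore $\gamma$-observable in the sense of [8], and single-step revealing in the sense of [4].

**Notation.** Policies may be randomized and history-dependent. For an observed history $h$, let $\pi(h)$ be the product of the probabilities that $\pi$ gives to the actions in $h$. A mixture of policies has the corresponding mixture of weights $\pi(h)$. The *continuation* $\pi|h$ is the policy that acts as $\pi$ would after $h$, extended arbitrarily to $H$ steps.

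We write $\mathbb P^\pi_\theta$ for the law of the observed trajectory, $V^\pi_\theta$ for the expected total reward, and $\theta^*$ for the true model. Note that
$$|V^\pi_\theta-V^\pi_{\theta'}|\le H\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1. \tag{1}$$
Throughout,
$$d=2M-1,\qquad \Lambda=4HS^3,\qquad \lambda=\frac{\delta}{2-3\delta},\qquad \rho=2\sqrt{\delta(1-\delta)}.$$
Both $\lambda$ and $\rho$ lie in $(0,1)$. For $\delta\le1/4$, both $\log(1/\lambda)$ and $\log(1/\rho)$ are $\Theta(\log(1/\delta))$.

## 3 A Lock Hidden by Two Sensors

**Theorem 3.1 (Lower Bound).** *Let $0<\delta<1/2$, $A\ge2$, $L\ge1$, $S\ge4L+3$, $H\ge L+1$ and $\epsilon<\lambda^L/2$. There is a family of $A^L$ two-context $\delta$-noisy LMDPs that share their weights, sensors and rewards, and have total reward in $\{0,1\}$, with the following property. If an algorithm uses $N$ episodes and returns an $\epsilon$-optimal policy with probability at least $3/4$ on every member, then*
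$$N\ge\tfrac14\,(A/\lambda)^L .$$

**The Construction.** There is one model $\theta_x$ for each word $x\in\mathcal A^L$. Its two contexts $\sigma\in\{+,-\}$ have equal weight. The states are $s_0=(0,\mathsf g)$, two final states $\top$ and $\bot$, and the pairs $(t,u)$ with $1\le t\le L$ and *label* $u\in\{\mathsf g,\mathsf b,+,-\}$. Any further states are unreachable. We call the labels $+$ and $-$ *signs*.

The sensors report $s_0$, $\top$, $\bot$ and the level $t$ exactly. The table gives the sensor of context $\sigma$ on labels, together with a distribution $p_\sigma$.

| Label $u$ | Reading in context $\sigma$ | $p_\sigma(u)$ |
|---|---|---|
| $\mathsf g$ | $\mathsf g$ with probability $1-\delta$, otherwise $\mathsf b$ | $0$ |
| $\mathsf b$ | $\mathsf b$ with probability $1-\delta$, otherwise $\mathsf g$ | $\lambda\delta/(1-\delta)$ |
| $\sigma$ | always $\sigma$ | $(1-\lambda)/2$ |
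| $-\sigma$ | $-\sigma$ with probability $1-\delta$, otherwise $\mathsf g$ | $(1-\lambda)/(2(1-\delta))$ |

For $1\le t\le L$, the process moves from level $t-1$ to level $t$ as follows.

- If the current label is $\mathsf g$ and the action is $x_t$, the next label is $\mathsf g$ with probability $\lambda$ and $\sigma$ otherwise.
- In every other case, the next label is drawn from $p_\sigma$.

State $(L,\mathsf g)$ pays $1$ and leads to $\top$. The other states of level $L$, and both final states, lead to $\bot$. All other rewards are $0$.

Although the sensors are accurate, the first $L$ readings say nothing about $x$.

**Lemma 3.2 (Perfect Hiding).** *Let*
$$\nu(\mathsf g)=\lambda(1-\delta),\qquad\nu(\mathsf b)=\lambda\delta,\qquad\nu(+)=\nu(-)=(1-\lambda)/2 .$$
*In every $\theta_x$, each of the first $L$ labels read has law $\nu$, conditionally on the observed past and the current action. The state $(L,\mathsf g)$ is reached if and only if $a_{1:L}=x$ and no sign is read.*

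Two choices of parameters are of particular interest.

**Corollary 3.3.**

*(i) For $\epsilon\le\lambda/4$, the theorem applies with $L=\lfloor\log(1/(4\epsilon))/\log(1/\lambda)\rfloor$. Hence for no fixed $\delta>0$ can two-context $\delta$-noisy LMDPs be learned from $\mathrm{poly}(S,A,H,1/\epsilon)$ episodes.*

*(ii) For $H\ge2$, learning a mixture of two POMDPs to accuracy $1/6$ requires $A^{H-1}/4$ episodes, even if each has $4H-1$ states and a known square emission matrix whose smallest singular value is at least $1/(16H)$.*

In part (ii), either context alone is polynomially learnable by [3, 4]. With exact readings, the mixture is polynomially learnable by [1].

## 4 Exploration in Noisy LMDPs

The lock above loses a factor $\lambda$ in value per letter. We now show that every noisy LMDP can be learned at a comparable cost.

### 4.1 Forgetting Within a Context

Divide an episode into $n=\lceil H/\ell\rceil$ *blocks* of $\ell$ steps, the last possibly shorter. A block $z$ records actions, rewards and readings.

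Let $B_m(z)[s,s']$ be the probability that context $m$, started at $s$ and given the actions of $z$, produces the rewards and readings of $z$ and ends at $s'$. Put $v_m(z)=B_m(z)\mathbf 1$. Let $b^\circ_m(z)\propto\mathbf 1^\top B_m(z)$ be the posterior of the end state under a uniform start, chosen arbitrarily if $B_m(z)=0$.

**Lemma 4.1 (Forgetting).** *For every context $m$, state $s$ and policy $\pi$, summing over blocks of length $\ell$,*
$$\sum_z\pi(z)\,\big\|B_m(z)[s,\cdot]-v_m(z)[s]\,b^\circ_m(z)\big\|_1\le4S\rho^\ell .$$

Fix $\zeta\in(0,1)$. Let $\ell$ be the least positive integer with $8SH\rho^\ell\le\zeta$, or $H$ if that is smaller. Set
$$\omega=\zeta/(4H),\qquad b_m(z)=(1-\omega)\,b_m^\circ(z)+\omega\,\mathrm{Unif}(\mathcal S).$$
The *surrogate* of $\theta$ runs $\theta$, except that after each block $z$ it replaces the state by a fresh draw from $b_m(z)$. We denote its trajectory law by $\tilde{\mathbb P}^\pi_\theta$.

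**Lemma 4.2 (Surrogate Error).** *For every $\delta$-noisy $\theta$ and every $\pi$, we have $\|\mathbb P_\theta^\pi-\tilde{\mathbb P}_\theta^\pi\|_1\le\zeta$.*

### 4.2 Off-Policy Evaluation in Noisy LMDPs

We measure coverage on hidden states instead of windows. Start the surrogate of context $m$ of $\theta^*$ at $s$, and run a policy $\psi$ for $j$ blocks, where $1\le j<n$. Let $U^\psi_m(s,s',j)$ be the probability that the state drawn after the last of these blocks is $s'$. It always lies in $[\omega/S,1]$. For a finite nonempty set $\Psi$ of policies, put
$$U^\Psi_m(s,s',j)=\max_{\psi\in\Psi}U^\psi_m(s,s',j).$$

**Definition 4.3 (Uncovered Mass).** Fix a target policy $\pi$. A history $h$ of $i$ blocks, $0\le i<n$, is *uncovered* if
$$U_m^{\pi|h}(s,s',j)>2\,U_m^\Psi(s,s',j)\qquad\text{for some } m,s,s' \text{ and } 1\le j<n-i .$$
Let $\beta(\Psi;\pi)$ be the probability under $\mathbb P^\pi_{\theta^*}$ that the trajectory has an uncovered prefix.

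Next we define *probes*, an adaptive version of the segmented policies of [1]. A probe starts at a block boundary. A $0$-probe plays uniformly until the episode ends. A $k$-probe is either a $0$-probe or a policy of the following form, where $\psi\in\Psi$, $j\ge0$, $f\in\{1,2\}$, and $j+f$ is at most the number of remaining blocks:

1. Run $\psi$, with its memory cleared, for $j$ blocks.
2. Run an arbitrary policy for $f$ *free* blocks.
3. Continue with a $(k-1)$-probe, which may depend on everything seen so far.

The *exploration policy* $\mu_\Psi$ is a random $d$-probe. At each stage it chooses uniformly among the $0$-probe and all valid triples $(\psi,j,f)$. It plays uniformly in free blocks.

**Lemma 4.4 (OPE for Noisy LMDPs).** *For all $\delta$-noisy LMDPs $\theta^*,\theta$ with $M$ contexts, and all $\Psi$ and $\pi$,*
$$
\|\mathbb P^\pi_{\theta^*}-\mathbb P^\pi_\theta\|_1\le 2\beta(\Psi;\pi)+7\Lambda^d\zeta+2\Lambda^d\big(3H|\Psi|A^{2\ell}\big)^d\,\|\mathbb P^{\mu_\Psi}_{\theta^*}-\mathbb P^{\mu_\Psi}_\theta\|_1 .
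$$

The coefficient of $\zeta$ depends on neither $A$ nor $\ell$, which resolves Challenge 2.

### 4.3 The Algorithm

Set $\alpha=\epsilon/(16H)$ and $\zeta=\alpha/(7\Lambda^d)$. The parameters $K$, $\xi$ and $N_0$ are specified in Appendix B.4.

> **Algorithm 1.** Let $\Psi$ contain only the uniform policy. Repeat at most $K$ times:
>
> 1. Run $\mu_\Psi$ for $N_0$ episodes and form a minimum-distance estimate $\hat{\mathbb P}$ of its trajectory law. Let $\mathcal C$ be the set of $M$-context $\delta$-noisy LMDPs with $\|\mathbb P_\theta^{\mu_\Psi}-\hat{\mathbb P}\|_1\le\xi$.
> 2. If $\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta'}\|_1\le8\alpha$ for all $\theta,\theta'\in\mathcal C$ and all $\pi$, return an optimal policy of any model in $\mathcal C$.
> 3. Otherwise, run a violating policy $\pi$ for one episode. For each prefix $h$ of the trajectory with $0,\dots,n-1$ blocks, add $\pi|h$ to $\Psi$.
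>
> If $\mathcal C$ is empty or the rounds run out, return any policy.

**Theorem 4.5 (Upper Bound).** *Let $0<\delta<1/2$ and $\epsilon,\eta\in(0,1/2]$. On every $\delta$-noisy LMDP, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\eta$. It uses at most*
$$
|\mathcal R|\left(\frac{MSH\log(2/\eta)}{\epsilon}\right)^{O(M)}A^{8M\ell}\ \text{ episodes, where }\ \ell=O\!\left(1+\frac{M\log(2SH)+\log(1/\epsilon)}{\log(1/\rho)}\right).
$$

**Corollary 4.6 (Minimax Rate).** *Fix $M\ge2$ and $C\ge1$, and let rewards be binary. Suppose that $A\ge2$, $8\epsilon\le\delta\le1/4$, and $S,H\in[3\log_2(1/\epsilon),\,\epsilon^{-C}]$. The minimax number $N^*$ of episodes needed for success probability $3/4$ satisfies*
$$\log N^*=\Theta\!\left(\log\frac1\epsilon\cdot\Big(1+\frac{\log A}{\log(1/\delta)}\Big)\right),$$
*with constants depending only on $M$ and $C$.*

**Remark 4.7 (General Observable Sensors).** The upper bound uses sensor accuracy only through Lemma 4.1. Suppose instead that readings lie in a finite set $\mathcal O$ and determine the rewards. Suppose also that each sensor is $\gamma$-observable, meaning $\|O_m(b-b')\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$.

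By [8, Theorem 4.1], under any policy, the filter restarted from the uniform distribution $\ell\ge C_0\gamma^{-4}\log(S/\epsilon')$ steps earlier is within $\epsilon'$ of the true filter in expected $\ell_1$ distance. Here $C_0$ is an absolute constant. Applied with a known state at the restart time, this is Lemma 4.1 with right side $\epsilon'$.

Theorem 4.5 thus holds for every mixture of $\gamma$-observable POMDPs, with $|\mathcal O|$ in place of $|\mathcal R|$ and $\ell=O(\gamma^{-4}\log((2SH)^M/\epsilon))$.

## 5 Proof Sketch

We outline the upper bound here. Complete proofs of all results are in the appendices.

For Lemma 4.1, draw two hidden paths independently from the posterior given a block. If they never meet, one of them disagrees with at least half of the readings, which is unlikely. If they meet, we can exchange their tails. So the start and end states are nearly independent given the block.

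For Lemma 4.4, view the difference of two surrogates as a signed mixture of $2M$ contexts. Following [1], after each block we subtract from the likelihood vector the largest multiple of a vector that $\Psi$ can measure. The remainder has lost a context, so the recursion has depth $d$. The subtracted multiples are bounded by ratios of probabilities of hidden states. In the free blocks we keep the target's own action probabilities, so no factor $A^\ell$ arises. We replace those actions by uniform ones only after returning from the surrogates to the real models.

Finally, if two plausible models disagree on $\pi$, Lemma 4.4 forces $\beta(\Psi;\pi)>\alpha$. One episode of $\pi$ then doubles an entry of $U^\Psi$ with probability at least $\alpha$. Each entry can double only logarithmically often.

## 6 Additional Related Work

**Lower Bounds for LMDPs.** The bound $\Omega((SA/M)^M/\epsilon^2)$ of [2] and the bounds for separated LMDPs in [7] concern exact readings. They are superpolynomial only when the number of contexts grows, as they must be in view of [1].

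**Lower Bounds for POMDPs.** The observed process in Lemma 3.2 is a combination lock in the style of [5]. Such locks were known for overcomplete POMDPs [3], where the indistinguishable states are the good and bad states of the lock. Our contribution is to realize a lock in which the sensor would be almost exact if one static bit were disclosed. The lower bounds of [6] for single-step revealing POMDPs are polynomial. The planning lower bound of [8] is quasi-polynomial like ours, but it is computational and assumes the Exponential Time Hypothesis.

**Techniques.** Context elimination by subtraction, segmented exploration and coverage doubling come from [1]. Approximating observable POMDPs by short windows is the approach of [8, 9]. Measuring coverage on a latent variable one step back appears in work on low-rank MDPs [10]. The exchange of tails goes back to Karlin and McGregor [11].

## 7 Conclusion and Future Work

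The polynomial guarantee for LMDPs does not extend to context-dependent sensors at any fixed positive error rate. A quasi-polynomial guarantee holds instead, and its exponent is optimal up to constants in the range of Corollary 4.6. Our construction uses two different sensors, and our algorithm is not computationally efficient. Three quantitative gaps remain.

**The Number of Contexts.** The coefficient of $\log(1/\epsilon)/\log(1/\delta)$ in the exponent is $O(M)$ in our upper bound and constant in our lower bound.

**Very Noisy Sensors.** As $\gamma=1-2\delta\to0$, the exponent grows like $\gamma^{-1}$ in the lower bound and like $\gamma^{-2}$ in the upper bound.

**Fixed Accuracy.** For fixed $\epsilon$ and $\delta$, we do not know whether the term $\log(SH)$ in the exponent of Theorem 4.5 is necessary.

## Appendix A Proofs for Section 3

### A.1 Proof of Lemma 3.2

The identity $\lambda(2-3\delta)=\delta$ gives
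$$p_\sigma(\mathsf b)+p_\sigma(-\sigma)=\frac{1+\lambda}2,\qquad \delta\cdot\frac{1+\lambda}2=\lambda(1-\delta).$$
The first equation shows that $p_\sigma$ is a distribution. Together they show that a label drawn from $p_\sigma$ is read as $\mathsf g$ with probability $\lambda(1-\delta)$. By the table, it is read as $\mathsf b$ with probability $\lambda\delta$ and as each sign with probability $(1-\lambda)/2$. So its reading has law $\nu$ in either context.

Call a history of $t\le L$ steps *intact* if $a_{1:t}=x_{1:t}$ and no sign has been read. We claim that the current label is $\mathsf g$ exactly when the history is intact. This holds at $t=0$. From label $\mathsf g$ with the correct action, the next label is either $\mathsf g$, which is never read as a sign, or $\sigma$, which always is. In every other case the extended history is not intact, and $p_\sigma(\mathsf g)=0$. The claim follows by induction, and gives the second assertion.

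If the history is not intact, or the action is wrong, the next label has law $p_\sigma$. Its reading then has law $\nu$, whatever the posterior on $\sigma$.

An intact history determines the hidden path and has the same probability in both contexts. Given such a history, $\sigma$ is therefore uniform. After the correct action, the reading has law
$$\lambda\big((1-\delta)e_{\mathsf g}+\delta e_{\mathsf b}\big)+(1-\lambda)\frac{e_++e_-}{2}=\nu,$$
where $e_u$ is the point mass at $u$. $\square$

### A.2 Proof of Theorem 3.1

Consider a null environment that emits $L$ independent labels from $\nu$ and then moves to $\bot$ with no reward. Under any policy, it shows no sign with probability $\lambda^L$.

By Lemma 3.2, $V^\pi_{\theta_x}$ is the probability in the null environment that $\pi$ plays $x$ and sees no sign. Hence $\sum_xV^\pi_{\theta_x}=\lambda^L$, and the optimal value of each $\theta_x$ is $\lambda^L$. Since $\epsilon<\lambda^L/2$, a policy is $\epsilon$-optimal for at most one $x$.

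Run the algorithm in the null environment. Let $X$ be the set of words it plays in episodes with no sign, so that $\mathbb E|X|\le N\lambda^L$. By Lemma 3.2, we can generate its run on $\theta_x$ from the same labels and the same internal randomness. If $x\notin X$, the two runs coincide and return the same policy. Summing the success probabilities over $x$ gives
$$\tfrac34A^L\le N\lambda^L+1 .$$
As $A^L\ge2$, this implies $N\lambda^L\ge A^L/4$. $\square$

### A.3 Proof of Corollary 3.3

In (i), $L\ge1$ and $\epsilon\le\lambda^L/4$, so the theorem applies with $S,H=O(L)$. For fixed $\delta$ we have $L=\Theta(\log(1/\epsilon))$. Taking $A=\lceil1/\epsilon\rceil$ and $\epsilon\to0$ rules out a polynomial bound.

In (ii), take $L=H-1$ and $\gamma=1/(8L)$. Then $\delta\ge1/4$ and $1/\lambda=1+2\gamma/\delta\le1+1/L$. Thus $\lambda^L/2\ge1/(2e)>1/6$. Each sensor is block diagonal with blocks of size at most four. On each block,
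$$\|Ox\|_2\ge\tfrac12\|Ox\|_1\ge\tfrac\gamma2\|x\|_2,$$
and $\gamma/2\ge1/(16H)$. $\square$

## Appendix B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Run $\pi$ in context $m$ from a uniform state, obtaining a block $z$ and a hidden path $X=(X_0,\dots,X_\ell)$. Draw $X'$ independently from the conditional law of $X$ given $z$. Then $(X',z)$ and $(X,z)$ have the same law.

Each reading is wrong with conditional probability at most $\delta$. Let $Z$ count the wrong readings and let $c=(1-\delta)/\delta$. Then $\mathbb E\,c^Z\le(2(1-\delta))^\ell$, so Markov's inequality gives $\Pr(Z\ge\ell/2)\le\rho^\ell$.

Say that the paths *meet* if $X_t=X'_t$ for some $1\le t\le\ell$. If they do not, one of them differs from the readings at least $\ell/2$ times. So they fail to meet with probability at most $2\rho^\ell$.

Given $z$, the probability of a path is proportional to a product of factors that each depend on two consecutive states. Exchanging the tails after the first meeting is therefore a probability-preserving involution on meeting pairs. It turns $(X_0,X_\ell)$ into $(X_0,X'_\ell)$. The laws of $(X_0,z,X_\ell)$ and $(X_0,z,X'_\ell)$ are thus within $4\rho^\ell$ in $\ell_1$.

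At $(s,z,s')$, these laws equal $\pi(z)B_m(z)[s,s']/S$ and $\pi(z)v_m(z)[s]\,b^\circ_m(z)[s']/S$, respectively. Restricting the sum to one $s$ proves the lemma. $\square$

### B.2 Proof of Lemma 4.2

If $\ell=H$, there is one block and the laws agree. Otherwise fix a context, and let the $i$th hybrid process resample the state after the first $i$ blocks only.

Hybrids $i-1$ and $i$ agree until block $i$ begins. Condition on the history and the state at that time. By Lemma 4.1, their joint laws of block $i$ and the state passed to the next block differ in $\ell_1$ by at most $4S\rho^\ell+2\omega\le\zeta/H$. Afterwards they use the same kernels. Sum over $i<n\le H$ and average over contexts. $\square$

### B.3 Proof of Lemma 4.4

**Additional Notation.** Number the contexts of $\theta^*$ by $1,\dots,M$ and those of $\theta$ by $M+1,\dots,2M$. Vectors in $\mathbb R^{2M}$ are multiplied coordinatewise, and
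$$\langle c\rangle=\sum_{m\le M}c_m-\sum_{m>M}c_m .$$

Let $b_m(\emptyset)$ be the point mass at $s_0$. Define $q(y\mid z)\in\mathbb R_+^{2M}$ by $q_m(y\mid z)=b_m(z)\cdot v_m(y)$. For a sequence of blocks $g=y_1\cdots y_j$, put
$$q(g\mid z)=q(y_1\mid z)\,q(y_2\mid y_1)\cdots q(y_j\mid y_{j-1}),$$
with the empty product equal to $\mathbf 1$. If $c^0=(w^*,w)$ lists the weights of both models, then for every complete trajectory $g$,
$$\tilde{\mathbb P}^\pi_{\theta^*}(g)-\tilde{\mathbb P}^\pi_\theta(g)=\pi(g)\,\langle c^0q(g\mid\emptyset)\rangle .$$

Let $h$ be a history of $i$ blocks with last block $z$, where $z=\emptyset$ if $i=0$. With $g$ ranging over sequences of the remaining $n-i$ blocks, define
$$E_k(z;c)=\max_{k\text{-probes }\varpi}\ \sum_g\varpi(g)\,\big|\langle c\,q(g\mid z)\rangle\big|,$$
$$D(h;c)=\sum_g(\pi|h)(g)\,I(h,g)\,\langle c\,q(g\mid z)\rangle_+ .$$
Here $I(h,g)=1$ if no prefix of $hg$ with at least $i$ blocks is uncovered, and $I(h,g)=0$ otherwise. We suppress the dependence of $E_k$ on $i$. The function $E_k(z;\cdot)$ is a seminorm, and $E_k(z;c)\ge|\langle c\rangle|$.

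**Claim.** *If $c\ge0$ has at most $k+1$ nonzero entries, then $D(h;c)\le\Lambda^kE_k(z;c)$.*

We use induction on $k$. If $h$ is uncovered, or $c_m=0$ for all $m\le M$, then $D=0$. If $i=n$, or $c$ has just one nonzero entry, then $D\le|\langle c\rangle|$. These cases settle $k=0$.

In the remaining case, fix $m\le M$ with $c_m>0$. Write $\pi'=\pi|h$ and $J=n-i-1$.

**Step 1: Coverage.** For $1\le j\le J$, let $\chi_j$ be the policy that picks $(s,s')$ uniformly and runs a member of $\Psi$ attaining $U^\Psi_m(s,s',j)$. Let $\chi_0(\emptyset)=1$. For $0\le j\le J$ and a block $y$, set
$$\varphi_j(y)=\sum_{|g|=j}\chi_j(g)\,q(gy\mid z)\in\mathbb R_+^{2M}.$$

For $|g|=j\ge1$, define vectors indexed by states:
$$u(g)=q_m(g\mid z)\,b_m(\text{last block of }g),\qquad \bar u_j=\sum_{|g|=j}\chi_j(g)\,u(g).$$
By the choice of $\chi_j$,
$$\bar u_j[s']\ge S^{-2}\sum_sb_m(z)[s]\,U_m^\Psi(s,s',j)>0 .$$
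Since $h$ is not uncovered,
$$\sum_{|g|=j}\pi'(g)\,u(g)[s']=\sum_sb_m(z)[s]\,U_m^{\pi'}(s,s',j)\le2S^2\,\bar u_j[s'] .$$

Put $\kappa(g)=\sum_{s'}u(g)[s']/\bar u_j[s']$ and $\kappa(\emptyset)=1$. For $j\ge1$ we have $u(g)\le\kappa(g)\bar u_j$. Also $q_m(gy\mid z)=u(g)\cdot v_m(y)$ and $\varphi_j(y)_m=\bar u_j\cdot v_m(y)$. Therefore, for all $0\le j\le J$,
$$\sum_{|g|=j}\pi'(g)\,\kappa(g)\le2S^3,\qquad q_m(gy\mid z)\le\kappa(g)\,\varphi_j(y)_m\quad(|g|=j). \tag{2}$$

**Step 2: Eliminating a Context.** For $0\le j<J$ and consecutive blocks $y,y'$, write
$$c\,\varphi_j(y)\,q(y'\mid y)=\tau_j(y,y')\,c\,\varphi_{j+1}(y')+\mathrm{res}_j(y,y'), \tag{3}$$
where the scalar $\tau_j\ge0$ is chosen as follows.

- If $\varphi_{j+1}(y')_m>0$, take the largest $\tau_j$ for which $\mathrm{res}_j\ge0$. Some coordinate in the support of $c$ then vanishes in $\mathrm{res}_j$.
- Otherwise take $\tau_j=0$. Since $\bar u_{j+1}$ is strictly positive, $v_m(y')=0$, so coordinate $m$ of $\mathrm{res}_j$ vanishes.

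In both cases $\mathrm{res}_j$ is nonnegative and has at most $k$ nonzero entries.

Let $W(y_0\cdots y_j)=\prod_{t<j}\tau_t(y_t,y_{t+1})$. Starting from $\varphi_0(y_0)=q(y_0\mid z)$ and applying (3) repeatedly gives
$$
c\,q(y_0\cdots y_j\mid z)=W(y_0\cdots y_j)\,c\,\varphi_j(y_j)+\sum_{t<j}W(y_0\cdots y_t)\,\mathrm{res}_t(y_t,y_{t+1})\,q(y_{t+2}\cdots y_j\mid y_{t+1}). \tag{4}
$$
All terms are nonnegative. Coordinate $m$ therefore gives $W(gy)\,\varphi_j(y)_m\le q_m(gy\mid z)$ for $|g|=j$. When $\varphi_j(y)_m>0$, (2) yields
$$W(gy)\le\kappa(g). \tag{5}$$
This also holds when $\varphi_j(y)_m=0$: then $W(gy)=0$ if $j\ge1$, and both sides equal $1$ if $j=0$.

**Step 3: Comparing with Probes.** For any policy $\varpi$,
$$\sum_y\varpi(y)\,E_{k-1}\big(y;c\,\varphi_j(y)\big)\le E_k(z;c)\qquad(0\le j\le J), \tag{6}$$
$$\sum_{y,y'}\varpi(yy')\,E_{k-1}\big(y';c\,\varphi_j(y)\,q(y'\mid y)\big)\le E_k(z;c)\qquad(0\le j<J). \tag{7}$$

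To prove (6), let $\varpi_y$ be a maximizing $(k-1)$-probe for the term $y$. Expanding $\varphi_j$ and using the triangle inequality bounds the left side by
$$\sum_{g,y,g'}\chi_j(g)\,\varpi(y)\,\varpi_y(g')\,\big|\langle c\,q(gyg'\mid z)\rangle\big| .$$
This is an average, over the components of $\chi_j$, of values attained by $k$-probes whose first stage has one free block. The proof of (7) is the same with two free blocks.

**Step 4: Induction.** Insert (4) with $j=J$ into the definition of $D$. The positive part is subadditive, and dropping conditions from $I$ can only increase the sum. Thus
$$
D(h;c)\le\sum_{|g|=J}\sum_y\pi'(gy)\,W(gy)\,|\langle c\,\varphi_J(y)\rangle|+\sum_{j<J}\sum_{|g|=j}\sum_{y,y'}\pi'(gyy')\,W(gy)\,D\big(hgyy';\mathrm{res}_j(y,y')\big).
$$
By the induction hypothesis, (3) and the seminorm property,
$$
D(hgyy';\mathrm{res}_j)\le\Lambda^{k-1}\Big[E_{k-1}\big(y';c\,\varphi_j(y)\,q(y'\mid y)\big)+\tau_j(y,y')\,E_{k-1}\big(y';c\,\varphi_{j+1}(y')\big)\Big].
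$$

Now use $W(gy)\,\tau_j(y,y')=W(gyy')$, the bound (5), and $|\langle\cdot\rangle|\le E_{k-1}$. We find that $D(h;c)/\Lambda^{k-1}$ is at most a sum of $2J+1$ terms. Each has the form $\sum_{|g|=j}\pi'(g)\kappa(g)F(g)$, where $F(g)$ is the left side of (6) or (7) with $\varpi=\pi'|g$. By (2), each term is at most $2S^3E_k(z;c)$. Since $(2J+1)\cdot2S^3\le\Lambda$, the claim follows.

**Step 5: Returning to the Real Models.** Apply the claim with $h=\emptyset$, $c=c^0$ and $k=d$. By Lemma 4.2, trajectories with an uncovered prefix have $\tilde{\mathbb P}^\pi_{\theta^*}$-probability at most $\beta(\Psi;\pi)+\zeta/2$. Half the $\ell_1$ distance between two distributions is the mass of the positive part of their difference, so
$$\tfrac12\|\tilde{\mathbb P}^\pi_{\theta^*}-\tilde{\mathbb P}^\pi_\theta\|_1\le\beta(\Psi;\pi)+\frac\zeta2+\Lambda^d\max_{d\text{-probes }\varpi}\|\tilde{\mathbb P}^\varpi_{\theta^*}-\tilde{\mathbb P}^\varpi_\theta\|_1 .$$
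Applying Lemma 4.2 on both sides gives
$$\|\mathbb P^\pi_{\theta^*}-\mathbb P^\pi_\theta\|_1\le2\beta(\Psi;\pi)+3\zeta+4\Lambda^d\zeta+2\Lambda^d\max_{d\text{-probes }\varpi}\|\mathbb P^\varpi_{\theta^*}-\mathbb P^\varpi_\theta\|_1 .$$

Each stage of $\mu_\Psi$ chooses among at most $2n|\Psi|+1\le3H|\Psi|$ options. It gives every action sequence in its free blocks probability at least $A^{-2\ell}$. By induction on the number of stages, every $d$-probe satisfies
$$\varpi(g)\le(3H|\Psi|A^{2\ell})^d\,\mu_\Psi(g)\qquad\text{for all trajectories } g.$$
The difference $\mathbb P^\varpi_{\theta^*}(g)-\mathbb P^\varpi_\theta(g)$ equals $\varpi(g)$ times a quantity independent of the policy. This bounds the last maximum and proves the lemma. $\square$

### B.4 Proof of Theorem 4.5

Set
$$K_0=\lceil MS^2H\log_2(S/\omega)\rceil,\qquad K=\left\lceil\frac{8(K_0+\log(2/\eta))}{\alpha}\right\rceil,\qquad\xi=\frac{\alpha}{4\Lambda^d(6KH^2A^{2\ell})^d}.$$
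Throughout the run, $|\Psi|\le2KH$.

**Estimation.** Approximate every probability vector of a model within $\xi/(16H)$ in $\ell_1$. An episode makes $3H+1$ draws from these vectors, so its law changes by at most $\xi/4$ under any policy. This gives a finite net $\mathcal N$ of models with
$$\log|\mathcal N|=O\big(MSA(S+|\mathcal R|)\log(H/\xi)\big).$$

Let $\hat{\mathbb P}$ be the minimum-distance estimate among the laws of these models under $\mu_\Psi$. By [12, Theorem 6.3], its $\ell_1$ error is at most three times that of the best candidate, plus $4\Delta$. Here $\Delta$ is the largest difference between empirical and true probabilities over the sets $\{Q>Q'\}$, where $Q,Q'$ range over the candidates.

Take $N_0=\lceil128\,\xi^{-2}\log(4K|\mathcal N|^2/\eta)\rceil$. By Hoeffding's inequality, $\Delta\le\xi/16$ with conditional probability at least $1-\eta/(2K)$ in each round. Hence, with probability at least $1-\eta/2$, every round is *accurate*, meaning $\|\hat{\mathbb P}-\mathbb P^{\mu_\Psi}_{\theta^*}\|_1\le\xi$.

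**Correctness.** In an accurate round, $\theta^*\in\mathcal C$. If the algorithm returns in step 2, the chosen model is within $8\alpha=\epsilon/(2H)$ of $\theta^*$ under every policy. By (1), its optimal policy is $\epsilon$-optimal.

**Termination.** Suppose an accurate round reaches step 3. By the triangle inequality, some $\theta\in\mathcal C$ satisfies
$$\|\mathbb P^\pi_{\theta^*}-\mathbb P^\pi_\theta\|_1>4\alpha,\qquad\|\mathbb P^{\mu_\Psi}_{\theta^*}-\mathbb P^{\mu_\Psi}_\theta\|_1\le2\xi .$$
The last two terms of Lemma 4.4 are each at most $\alpha$, so $\beta(\Psi;\pi)>\alpha$. Thus, with conditional probability at least $\alpha$, step 3 adds the continuation at an uncovered history, and an entry of $U^\Psi$ more than doubles.

There are at most $MS^2H$ entries. They never decrease and lie in $[\omega/S,1]$. So at most $K_0$ rounds can double an entry.

Let $Y_k=1$ if round $k$ doubles an entry, or if by the end of that round the algorithm has returned in step 2 or had an inaccurate round. Let $Y_k=0$ otherwise. Given the past, $Y_k=1$ with probability at least $\alpha$. The Chernoff bound gives
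$$\Pr\Big(\sum_{k\le K}Y_k\le K\alpha/2\Big)\le e^{-K\alpha/8}\le\eta/2 .$$
Since $K\alpha/2>K_0$, the probability that all $K$ rounds are accurate and reach step 3 is at most $\eta/2$. The total failure probability is at most $\eta$.

**Number of Episodes.** Let $P=MSH\log(2/\eta)/\epsilon$. Then $K\le P^{O(1)}$ and $1/\xi\le P^{O(M)}A^{2d\ell}$. Using $\ell\le H$,
$$K(N_0+1)\le|\mathcal R|\,P^{O(M)}A^{4d\ell+2}\le|\mathcal R|\,P^{O(M)}A^{8M\ell}.$$
Finally, $\ell\le\lceil\log(896\,SH^2\Lambda^d/\epsilon)/\log(1/\rho)\rceil$, which has the stated order. $\square$

### B.5 Proof of Corollary 4.6

In the stated range, $\ell=O(\log(1/\epsilon)/\log(1/\delta))$ and the prefactor in Theorem 4.5 is $\epsilon^{-O(1)}$. This gives the upper bound.

For the lower bound, note that $\delta/2\le\lambda\le1/5$ and $\epsilon\le\min\{\lambda/4,1/32\}$. The integer $L$ of Corollary 3.3(i) therefore satisfies
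$$L\ge1,\qquad L=\Theta\!\left(\frac{\log(1/\epsilon)}{\log(1/\delta)}\right),\qquad4L+3\le3\log_2(1/\epsilon).$$
Theorem 3.1 applies, after splitting a context into identical copies if $M>2$. Since $A/\lambda\ge10$, it gives $\log N^*=\Omega(L\log(A/\lambda))$, as required. $\square$
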